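# The Price of Domain-Invariant Robustness: Lower and Upper Bounds for Multiclass Affine Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain alignment may carry adversarial robustness to a domain that is never attacked during training. Yang, Lee and Kim support this with a bound on the source robust risk, but their bound contains a Lipschitz constant of the source itself. We study what can be certified without that term, at the population level, when the classifier and the auxiliary head are affine with $C\ge4$ classes. The remaining terms must then be multiplied by a coefficient between $C-1$ and $4C$, however much the attack radius is reduced. With a two-sided discrepancy, the optimal coefficient is still $\Theta(C)$ at the training radius $\varepsilon$. At radius $\varepsilon/\alpha$ it becomes $C^{\Theta(1/\alpha^2)}$ for $\ell_\infty$ attacks, $C^{\Theta(1/(\alpha^2\log(e\alpha)))}$ for $\ell_2$ attacks and $C^{\Theta(1/\alpha)}$ for $\ell_1$ attacks, up to a factor $O(\log^3C)$. The lower bounds hold against all affine auxiliary heads.

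## 1. Introduction

Robust unsupervised domain adaptation seeks a classifier that resists attacks on a target domain, using labels from a source domain. TAROT, the algorithm of Yang, Lee and Kim [1], aligns clean source inputs with attacked target inputs. In their experiments the trained model is robust on the source as well, although no source input is attacked. They call this essentially domain-invariant robustness.

Their Proposition 3 is offered as a partial explanation. It bounds the source robust risk by four terms: the source margin risk, twice a discrepancy between the domains, an ideal joint risk, and a source Lipschitz term. The first and last terms already form an upper bound by themselves. The proposition therefore leaves open how much robustness alignment transfers.

We answer this question for affine classifiers and affine auxiliary heads. The paper makes three contributions.

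- For the discrepancy of [1], the Lipschitz term can be removed at the price of a coefficient $\Theta(C)$. This price is necessary at every fraction of the training radius.
- At the full radius, a two-sided discrepancy and the $\mathcal H\Delta\mathcal H$ divergence also need a coefficient $\Omega(C)$.
- At smaller radii the two-sided discrepancy does much better. For $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks we determine the trade-off, up to absolute constants in the exponent and a polylogarithmic factor.

## 2. Preliminaries

### 2.1. Robust Risk

Let $C\ge4$, and let $\mathcal F$ be the class of all affine score functions $f:\mathbb R^m\to\mathbb R^C$. The classifier $h_f$ returns the class with the largest score, breaking ties towards the smallest index. The margin is $\mathcal M_f(x,y)=f_y(x)-\max_{c\ne y}f_c(x)$, and the ramp loss is $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. Define

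$$
\mathcal R^{(\rho)}_{\mathcal D}(f)=\mathbb E_{\mathcal D}\,\Phi_\rho(\mathcal M_f(X,Y)),\qquad
\mathcal R^{\rm rob}_{\mathcal D}(f;r)=\mathbb P_{\mathcal D}\big(\exists x':\|x'-X\|_p\le r,\ h_f(x')\ne Y\big).
$$

Let $w_c$ be the weight vector of $f_c$, let $1/p+1/q=1$, and put

$$D(a,b)=\|w_a-w_b\|_q .$$

The largest decrease of $f_a-f_b$ under an attack of radius $r$ is $rD(a,b)$.

### 2.2. Robust Domain Adaptation

For a source $\mathcal S$, a target $\mathcal T$ and an auxiliary head $f'\in\mathcal F$, let

$$
\Delta(f')=\mathbb E_{\mathcal T}\max_{\|x'-X\|_p\le\varepsilon}\Phi_\rho\big(\mathcal M_f(x',h_{f'}(X))\big)-\mathbb E_{\mathcal S}\,\Phi_\rho\big(\mathcal M_f(X,h_{f'}(X))\big).
$$

The robust margin disparity discrepancy of [1] is $d=\sup_{f'}\Delta(f')$. Its two-sided version is $\bar d=\sup_{f'}|\Delta(f')|$. With $\lambda=\inf_{f'}\{\mathcal R^{(\rho)}_{\mathcal S}(f')+\mathcal R^{(\rho)}_{\mathcal T}(f')\}$, the target and source bounds of [1] read

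$$
\mathcal R^{\rm rob}_{\mathcal T}(f;\varepsilon)\le \mathcal R^{(\rho)}_{\mathcal S}(f)+d+\lambda, \tag{1}
$$

$$
\mathcal R^{\rm rob}_{\mathcal S}(f;\varepsilon)\le \mathcal R^{(\rho)}_{\mathcal S}(f)+2d+\lambda+\frac{2\varepsilon L_f(\mathcal S_{X},\varepsilon)}{\rho}. \tag{2}
$$

Here $L_f(\mathcal S_X,\varepsilon)$ is the local Lipschitz constant of $f$ on the source.

## 3. Related Works

The discrepancy $d$ extends the margin disparity discrepancy of Zhang et al. [2], which refines the $\mathcal H\Delta\mathcal H$ divergence [3]. Deng et al. [4] transfer robust risk through a discrepancy that attacks both domains. DART [5] bounds the target robust risk through a worst-case target distribution. Nern et al. [6] give a margin criterion for linear heads on robust representations. We know of no earlier lower bound on the coefficient studied here.

Our upper bounds use random Lipschitz maps from a finite metric space to the line, studied by Bourgain [7], Matoušek [8], and Matoušek and Rabinovich [9]. For $\ell_1$ and for general metrics we use the random zero sets of Chang, Naor and Ren [11], whose work refines that of Arora, Rao and Vazirani [10].

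The Euclidean case needs an extra logarithm in the exponent, which we prove. That proof borrows the sampling and choice of radius from [7, 8], the use of local volume growth from [13], and Gaussian maxima over neighborhoods from [12]. Concentration of measure and expanders are the standard obstructions to such maps. Our task in the lower bound is to turn them into obstructions for arbitrary affine heads.

## 4. Main Results

All proofs are in Section 6.

### 4.1. Robust Margin Disparity Discrepancy

**Definition 1 (Transfer Coefficient).** For $\alpha\ge1$, let $K_p(C,\alpha)$ be the least $K$ such that

$$
\mathcal R^{\rm rob}_{\mathcal S}(f;\varepsilon/\alpha)\le K\big(\mathcal R^{(\rho)}_{\mathcal S}(f)+d+\lambda\big)
$$

for all $m,\varepsilon,\rho,\mathcal S,\mathcal T$ and all $f\in\mathcal F$. Define $\bar K_p(C,\alpha)$ in the same way with $\bar d$ in place of $d$.

The bracket is the target bound (1). Clearly $\bar K_p\le K_p$, and both are nonincreasing in $\alpha$.

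**Theorem 1.** *For all $C\ge4$, $p\in[1,\infty]$ and $\alpha\ge1$,*

$$C-1\le K_p(C,\alpha)\le4C .$$

*More precisely, every affine $f$ satisfies $\mathcal R^{\rm rob}_{\mathcal S}(f;\varepsilon)\le3\mathcal R^{(\rho)}_{\mathcal S}(f)+4Cd$.*

In particular, (2) is false without its Lipschitz term. For $C=345$, the number of classes in DomainNet, our example has $\mathcal R^{(\rho)}_{\mathcal S}=\lambda=0$ and $d<0.003$. Every target point is robust and no source point is.

### 4.2. Two-Sided Discrepancy

**Theorem 2 (Full Radius).** *For all $C\ge4$ and $p\in[1,\infty]$,*

$$C/4\le\bar K_p(C,1)\le4C .$$

*The example has source robust risk $1$ and target robust risk $0$. It also satisfies $|\mathbb P_{\mathcal S}(h'\ne h'')-\mathbb P_{\mathcal T}(h'\ne h'')|\le8/C$ for all affine classifiers $h',h''$ with $C$ classes.*

Below the full radius, the answer depends on the norm. Set

$$
\kappa_\infty(\alpha)=\frac1{\alpha^2},\qquad \kappa_2(\alpha)=\frac1{\alpha^2\log(e\alpha)},\qquad \kappa_1(\alpha)=\frac1\alpha .
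$$

**Theorem 3 (Radius–Coefficient Trade-off).** *There are absolute constants $c_1,c_2>0$ such that, for all $C\ge4$, $p\in\{1,2,\infty\}$ and $\alpha\ge1$,*

$$
\tfrac1{80}\,C^{\,c_1\kappa_p(\alpha)}\le\bar K_p(C,\alpha)\le c_2(\log C)^3\,C^{\,c_2\kappa_p(\alpha)} .
$$

Consequently, as $C\to\infty$, the coefficient $\bar K_p$ is polylogarithmic in $C$ exactly when $\alpha$ has at least the following order.

| Attack | Required reduction $\alpha$ of the radius |
|---|---|
| $\ell_2$ | $\sqrt{\log C}/\log\log C$ |
| $\ell_\infty$ | $\sqrt{\log C/\log\log C}$ |
| $\ell_1$ | $\log C/\log\log C$ |

### 4.3. Geometry of the Class Weights

Theorem 3 rests on two reductions, valid for every $p$. The first uses only auxiliary heads that shift the biases of $f$.

**Proposition 1.** *Let $u\in\mathbb R^C$ be random, with $|u_a-u_b|\le D(a,b)$ always. Suppose that $\mathbb P(u_b-u_a\ge D(a,b)/\alpha)\ge\theta$ for all $a,b$. Then*

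$$\mathcal R^{\rm rob}_{\mathcal S}(f;\varepsilon/\alpha)\le\mathcal R^{(\rho)}_{\mathcal S}(f)+2\bar d/\theta .$$

**Definition 2 (Concentrated Set).** An $n$-point set $V$ in a finite-dimensional $\ell_q$ space is *$(\alpha,\eta)$-concentrated* if:

1. each point is at distance at least $9\alpha$ from at least half of $V$;
2. any two subsets of size at least $\eta n$ are at distance at most $1$.

**Proposition 2.** *If such a set exists with $\eta\le1/2$ and $C\ge4n\eta^{-3}$, then $\bar K_p(C,\alpha)\ge\eta^{-1/3}/80$.*

In the example, the close competitors of the true class at a target point have nearby weight vectors. A source point has one more close competitor, whose weight vector is far away. Raising many biases to expose the far competitors also promotes near ones, on both domains. The main step shows that any successful affine head would act as such a bias shift on a large set of classes.

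### 4.4. Scope

**The role of the feature extractor.** If the heads act on an arbitrary fixed feature map $\psi$, no finite coefficient exists. Take $\psi(x)=\max\{-\xi,\min\{x,\xi\}\}$, source points $\pm\xi$, and target points $\pm(\xi+\varepsilon)$, labeled by sign. The feature distributions agree, and $\psi$ is constant on each target ball. For a head with margin $\rho$, every term of (1) vanishes, yet both source points can be attacked at radius $2\xi$. Our theorems show what is lost even when this obstruction is absent.

**Limits of the results.** The theorems concern worst-case population certificates, and two of the examples use widely separated scales. They do not predict which model training will find.

## 5. Conclusions and Future Works

For affine classifiers, alignment certifies source robustness without a Lipschitz term, but at a price linear in the number of classes. Within the bounds studied here, lowering that order requires both a two-sided discrepancy and a smaller radius. We leave open the constants in the exponents, the need for the polylogarithmic factor, and whether the lower bound of Theorem 3 extends to the $\mathcal H\Delta\mathcal H$ divergence.

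# Supplementary Material

## 6. Theoretical Results

### 6.1. Auxiliary Lemmas

Fix $f$ and define

$$
s_{\mathcal S}(x)=1-\Phi_\rho(\mathcal M_f(x,h_f(x))),\qquad s_{\mathcal T}(x)=1-\max_{\|x'-x\|_p\le\varepsilon}\Phi_\rho(\mathcal M_f(x',h_f(x))).
$$

Let $\Psi$ be the signed measure $\Psi(E)=\mathbb E_{\mathcal S}[s_{\mathcal S}\mathbf 1_E]-\mathbb E_{\mathcal T}[s_{\mathcal T}\mathbf 1_E]$. Let $U_r$ be the set of $x$ such that, with $a=h_f(x)$, some $b\ne a$ has $f_a(x)-f_b(x)\le rD(a,b)$.

**Lemma 1.**

1. *If $h$ is a pointwise limit of affine classifiers, then $\Psi(h=h_f)\le d$ and $|\Psi(h=h_f)|\le\bar d$.*
2. *$\Psi$ is nonnegative on subsets of $U_\varepsilon$, and $\Psi(\mathbb R^m)\ge-\mathcal R^{(\rho)}_{\mathcal S}(f)$.*
3. *For $r\le\varepsilon$, we have $\mathcal R^{\rm rob}_{\mathcal S}(f;r)\le\mathcal R^{(\rho)}_{\mathcal S}(f)+\Psi(U_r)$.*

*Proof.* Every label other than $h_f(x)$ has ramp loss $1$ at $x$. Hence $\Delta(f')=\Psi(h_{f'}=h_f)$, and dominated convergence gives the first claim.

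The second claim holds because $s_{\mathcal T}=0$ on $U_\varepsilon$, $s_{\mathcal T}\le1$, and $1-s_{\mathcal S}(x)\le\Phi_\rho(\mathcal M_f(x,y))$ for every $y$.

For the third, suppose $(x,y)$ has robust loss $1$. Then either $y\ne h_f(x)$, or $y=h_f(x)$ and $x\in U_r$. In both cases $\Phi_\rho(\mathcal M_f(x,y))+s_{\mathcal S}(x)\mathbf 1_{U_r}(x)\ge1$. ∎

**Lemma 2.** *Let $(x^S,a)\sim\mathcal S$ and $(x^T,a)\sim\mathcal T$ be coupled with the same label. Suppose that always:*

- *$f_a-f_c\ge\rho+\varepsilon D(a,c)$ at $x^T$ for all $c\ne a$;*
- *$f_a-f_c\ge\rho$ at $x^S$ for all $c\ne a$;*
- *$f_a-f_b<\varepsilon D(a,b)/\alpha$ at $x^S$ for some $b\ne a$.*

*Then $\mathcal R^{(\rho)}_{\mathcal S}(f)=\lambda=\mathcal R^{\rm rob}_{\mathcal T}(f;\varepsilon)=0$, $\mathcal R^{\rm rob}_{\mathcal S}(f;\varepsilon/\alpha)=1$, and*

$$\Delta(f')=\mathbb P(h_{f'}(x^S)=a)-\mathbb P(h_{f'}(x^T)=a).$$

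*Proof.* The first two conditions give $h_f=a$ at both points and $s_{\mathcal S}(x^S)=s_{\mathcal T}(x^T)=1$. The third gives a successful attack. ∎

**Lemma 3.** *There is an absolute $\delta_0>0$ with the following property. Let $p\in\{1,2,\infty\}$ and $0<\delta\le\delta_0$, and let $X\subset\ell_q$ have at most $C$ points, with metric $D$. There is a random 1-Lipschitz $v:X\to[0,1]$ such that, whenever $D(a,b)\ge1$,*

$$
\mathbb P(|v(a)-v(b)|\ge\delta)\ge\Omega\big((\log C)^{-3/2}\big)\,C^{-O(\kappa_p(1/\delta))}.
$$

*Proof.* We take $v=\min\{1,D(\cdot,Z)\}$ for a random set $Z\subset X$.

*The cases $p=1,\infty$.* We apply [11] with the counting measure. By its Theorem 4, every such metric space has a random $Z$ with

$$\mathbb P(b\in Z,\ D(a,Z)\ge\delta)\ge\tfrac14C^{-8\delta}$$

for $D(a,b)\ge1$ and $\delta\le1/8$. Suppose also that $\sqrt D$ is Euclidean, as it is in $\ell_1$. Then its Theorem 3 gives the lower bound $\Omega(C^{-(\delta/\beta)^2})$ for $\delta\le\beta/2$, where $\beta>0$ is absolute.

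*The case $p=2$.* Choose unit vectors $\phi(x)$ with $\langle\phi(x),\phi(y)\rangle=e^{-D(x,y)^2}$. Draw three independent objects:

- a set $Y$ containing each point independently with probability $2^{-j}$, where $j$ is uniform in $\{1,\dots,\lceil\log_2C\rceil+1\}$;
- a process $G(x)=\langle\zeta,\phi(x)\rangle$, where $\zeta$ is a standard Gaussian vector;
- a level $l$, uniform in $\{0,\dots,\lceil\sqrt{2\log C}\rceil\}$.

Set $Z=\{y\in Y:G(y)\ge l\}$. Fix $a,b$ with $D(a,b)\ge1$, and assume $\delta\le1/16$.

Let $N(r)$ be the larger cardinality of the closed balls $B(a,r)$ and $B(b,r)$. Put $I=\lfloor\log_2(1/\delta)\rfloor-2$. By telescoping, some $r_0\in\{2^{-3},\dots,2^{-I-2}\}$ satisfies $N(2r_0)\le C^{1/I}N(r_0)$. Note that $r_0\ge\delta$.

With probability $\Omega(1/\log C)$, we have $2^j\in[2N(r_0),4N(r_0))$. In that case $Y$ misses both balls of radius $r_0$ with probability at most $e^{-1/4}$. By Markov's inequality, $Y$ has more than $L=10C^{1/I}$ points in the two balls of radius $2r_0$ with probability at most $1/10$. So with conditional probability at least $1/10$, neither happens. Fix such a $Y$.

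Write $F(x,r)=\max_{y\in Y\cap B(x,r)}G(y)$, with $\max\emptyset=-\infty$, and put $W(r)=\max\{\mathbb EF(a,r),\mathbb EF(b,r)\}$. Since $\operatorname{Var}(G(y)-G(x))\le2D(x,y)^2$, the Gaussian maximal inequality [14] gives

$$0\le W(r_0)\le W(2r_0)\le\min\{4r_0\sqrt{\log L},\ \sqrt{2\log C}\}.$$

At least $r_0/(2\delta)$ steps of length $\delta$ fit in $[r_0,2r_0]$. Hence some $r\in[r_0,2r_0-\delta]$ satisfies

$$W(r+\delta)\le W(r)+t,\qquad t=8\delta\sqrt{\log L}.$$

By symmetry, assume $W(r)=\mathbb EF(b,r)$. Each nonempty maximum has variance at most $1$, by the Gaussian Poincaré inequality [14]. Chebyshev's inequality shows that

$$E=\{F(b,r)\ge W(r)-2,\quad F(a,r+\delta)\le W(r)+t+2\}$$

has probability at least $1/2$.

Translate $\zeta$ by $h=3(t+3)(\phi(b)-\phi(a))$. Since $e^{-1/16}-e^{-9/16}>1/3$, this raises $G$ by at least $t+3$ on $B(b,1/4)$ and lowers it by at least $t+3$ on $B(a,1/4)$. On $E+h$ we therefore have $F(b,r)\ge W(r)+1$ and $F(a,r+\delta)\le W(r)-1$. Cauchy–Schwarz, applied to the Gaussian density ratio, gives

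$$\mathbb P(E+h)\ge\mathbb P(E)^2e^{-\|h\|_2^2}\ge\tfrac14e^{-18(t+3)^2}.$$

If also $l=\lceil W(r)\rceil$, then $v(b)\le r$ and $v(a)\ge r+\delta$. Finally, $t^2=O(1+\kappa_2(1/\delta)\log C)$. Multiplying the probabilities proves the claim. ∎

**Lemma 4.** *There is an absolute $c_0$ such that, for $p\in\{1,2,\infty\}$, $\alpha\ge1$ and $\eta\le1/2$, some $(\alpha,\eta)$-concentrated set in $\ell_q$ has at most $\eta^{-c_0/\kappa_p(\alpha)}$ points.*

*Proof.* Suppose every 1-Lipschitz function on a metric probability space satisfies $\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/(2\sigma^2)}$. Applying this to the distance from a set, and to its negative, shows that two sets of measure at least $\eta$ are within $\sigma\sqrt{8\log(1/\eta)}$. The hypothesis holds with $\sigma=\sqrt k$ on the Hamming cube $\{0,1\}^k$. It holds with $\sigma=1$ on the Euclidean cube $[0,1]^k$, which is a 1-Lipschitz image of Gaussian space [14].

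In the first two cases, take $k=\lceil10^5\alpha^2\log(1/\eta)\rceil$.

*$p=\infty$.* Take $\{0,1\}^k\subset\ell_1$, scaled by $18\alpha/k$. At least half of the points differ from any given point in at least $k/2$ coordinates. Both conditions follow, and $n=2^k$.

*$p=2$.* Let $J\in[108\alpha,112\alpha]$ be a multiple of $4$. Take the centers of the $J^k$ grid cells of $[0,1]^k$. Each coordinate of a random center differs from that of a given center by at least $1/4$ with probability at least $1/2$. So at least half of the centers are at distance at least $\sqrt k/6$ from the given one. Two sets of centers of density at least $\eta$ are within $\sqrt{8\log(1/\eta)}+\sqrt k/J$. Scaling by $54\alpha/\sqrt k$ gives both conditions, and $n=J^k$.

*$p=1$.* Let $n=\lceil2\eta^{-45\alpha}\rceil$. Form a graph on $n$ vertices from $k=\lceil2\eta^{-2}\rceil$ independent random permutations. Two fixed sets of density at least $\eta$ have no edge between them with probability at most $e^{-k\eta^2n}\le e^{-2n}$. There are at most $4^n$ pairs of sets, so in some outcome every such pair is joined. At most $(2k+1)^{9\alpha}\le\eta^{-45\alpha}\le n/2$ vertices lie within distance $9\alpha$ of any vertex. Truncate the graph metric at $9\alpha$ and embed it isometrically in $\ell_\infty^n$. ∎

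### 6.2. Proofs

#### Proof of Theorem 1

**Upper bound.** Choose a uniformly random set $G$ of $\lfloor C/2\rfloor$ classes and a uniformly random injection $\sigma$ from $G$ into its complement. Let $\pi$ be a permutation of $G$ without fixed points. For each $a\in G$, choose a uniformly random class $b_a\ne a$.

Let $a(x)$ be the class in $G$ with the largest score, with the usual tie-breaking. Split $\{a(x)=a\}$ into the cell $P_a^-$, where $f_a-f_{b_a}\le\varepsilon D(a,b_a)$, and the remaining cell $P_a^+$.

Every assignment of distinct labels to these cells is a pointwise limit of affine classifiers. To see this, give the labels of $P_a^-$ and $P_a^+$ the respective scores

$$f_a-\xi a,\qquad f_a-\xi a+\xi^2\big(f_a-f_{b_a}-\varepsilon D(a,b_a)\big)-\xi^3,$$

give any unused label the score $-1/\xi$, and let $\xi\downarrow0$.

Let $h_1$ label $(P_a^-,P_a^+)$ by $(a,\sigma(a))$, and let $h_2$ label them by $(\sigma(a),\pi(a))$. Considering separately $h_f(x)\in G$ and $h_f(x)\notin G$ gives

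$$
\mathbf 1\{h_1=h_f\}+\mathbf 1\{h_2=h_f\}=\mathbf 1\{h_f(x)\in G,\ x\in P^-_{h_f(x)}\}+\mathbf 1\{\sigma(a(x))=h_f(x)\}.
$$

The first event on the right is impossible outside $U_\varepsilon$. For $x\in U_\varepsilon$, its probability is at least $\frac{\lfloor C/2\rfloor}{C(C-1)}\ge\frac1{2C}$. The second event has probability exactly $1/C$ for every $x$. By Lemma 1,

$$2d\ge\frac{\Psi(U_\varepsilon)}{2C}-\frac{\mathcal R^{(\rho)}_{\mathcal S}(f)}{C}.$$

Lemma 1(3) now gives the stated bound.

**Lower bound.** Take $f(x)=x$ on $\mathbb R^C$, so that $1\le D(a,b)\le2$ for $a\ne b$. Set $\rho=1$ and $\varepsilon=2\alpha$, and let $Q>\max\{C^2,4\alpha\}$ be an integer.

Draw a uniform label $a$ and independent uniform exponents $j_k\in\{1,\dots,Q\}$. Put $x^T_a=0$ and $x^T_k=-1-Q^{j_k}$ for $k\ne a$. Obtain $x^S$ by resetting a uniformly random coordinate $b\ne a$ to $-1$. Lemma 2 applies.

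Fix $f'$ and $a$. For each $c$, the value of $f'_a-f'_c$ at $x^T$ is a sum of $C$ terms,

$$\mu_a+\sum_{k\ne a}\mu_kQ^{j_k},$$

with fixed coefficients. Passing to $x^S$ deletes the term indexed by $b$. Two nonzero terms have absolute ratio in $[1/C,C]$ with probability at most $1/Q$. Outside an event of probability $C^3/Q$, this occurs for no pair of terms and no $c$.

Condition on such an $x^T$, and suppose that $c=h_{f'}(x^T)\ne a$. If all terms of $f'_a-f'_c$ vanish, then $c$ wins the tie against $a$ at $x^S$ too. Otherwise the largest term determines the sign, and deleting any other term preserves it. Hence at most one value of $b$ gives $h_{f'}(x^S)=a$. It follows that $d\le1/(C-1)+C^3/Q$. Let $Q\to\infty$. ∎

#### Notation for the remaining examples

Given *sites* $v_c$ in a finite-dimensional $\ell_q$ space, take $w_c=(v_c,e_c/2)$ and zero biases. Then

$$\|v_a-v_c\|_q\le D(a,c)\le\|v_a-v_c\|_q+1 .$$

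We use inputs $x=(0,2z)$, for which $f(x)=z$. On these inputs an arbitrary affine head has the form $f'_c=\langle A_c,z\rangle+\beta_c$. Write $\ell_{ac}=f'_a-f'_c$.

For a point with label $a$, use the coordinates $g_a=z_a$ and $g_k=z_a-z_k$ for $k\ne a$. An affine function *crosses* if its signs in $\{-,0,+\}$ at the coupled points $z^S$ and $z^T$ differ.

#### Proof of Theorem 2

The upper bound follows from Theorem 1. The lower bound uses a parameter count similar to those for parallel redrawings of graphs [16].

Finite Euclidean sets embed isometrically in finite-dimensional $\ell_q$ [15]. Take as sites the image of a slightly perturbed regular simplex of side $2$. The $\binom C2$ numbers $D(a,b)$ then range over an open subset of $[1,4]^{\binom C2}$. Choose them to be algebraically independent over $\mathbb Q$.

Let $\varepsilon=1$ and $\rho\le1/2$. Draw a uniform ordered pair $a\ne b$, and independent $g_k$ uniform on $[5,6]$ for $k\ne b$. Set $g_b=D(a,b)-\rho$ in the source and $g_b=D(a,b)+\rho$ in the target. Lemma 2 applies with $\alpha=1$. Both remaining claims follow from

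$$
\limsup_{\rho\downarrow0}\ \sup_{f'}\ \mathbb P\big(h_{f'}(z^S)\ne h_{f'}(z^T)\big)\le\frac{2C-3}{\binom C2}<\frac4C. \tag{3}
$$

Take any sequence of heads with $\rho\downarrow0$. Pass to a subsequence on which all probabilities $\mathbb P(\ell_{cc'}\text{ crosses}\mid a,b)$ converge. Let $E$ be the set of pairs $\{a,b\}$ for which, in some order, one of these limits is positive. A change of prediction requires a crossing, so it suffices to show that $|E|\le2C-3$.

For $e\in E$, fix such an order $(a,b)$ and such a difference $\ell_e=\beta+\sum_k\mu_kg_k$. Put $\omega_e=\mu_b$, which is eventually nonzero. A crossing requires $|\ell_e|\le\rho|\mu_b|$ at the midpoint of $z^S$ and $z^T$. For each $k\ne b$ with $\mu_k\neq0$, this has probability at most $2\rho|\mu_b/\mu_k|$. Hence $\mu_k/\mu_b\to0$, and then $\beta/\mu_b\to-D(a,b)$. Coefficientwise,

$$\ell_e/\omega_e\to L_e:=z_a-z_b-D(a,b).$$

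View $e$ as an edge of weight $|\omega_e|$ between the two scores of $f'$ whose difference is $\ell_e$. On a further subsequence, the order of the weights is fixed, and $\omega_e/\omega_{e'}$ converges whenever $e$ precedes $e'$. Let $e_1,\dots,e_j$ be a minimum spanning forest in increasing order, so $j\le C-1$. Let $\mathbb K$ be the field generated by the $j$ distances $D(e_i)$ and the $j-1$ limits of $\omega_{e_i}/\omega_{e_{i+1}}$.

Each $\ell_e$ is a signed sum of the $\ell_{e_i}$ along a forest path whose weights are at most $|\omega_e|$. If $e_*$ is the last edge of this path in the order, then

$$\frac{\ell_e}{\omega_e}=\frac{\omega_{e_*}}{\omega_e}\sum_i\pm\frac{\omega_{e_i}}{\omega_{e_*}}\cdot\frac{\ell_{e_i}}{\omega_{e_i}} .$$

In the limit, $L_e$ is a real multiple of a function with coefficients in $\mathbb K$. One coefficient of $L_e$ equals $1$, so $D(e)\in\mathbb K$. The transcendence degree of $\mathbb K$ is at most $2C-3$, which proves (3). ∎

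#### Proof of Proposition 1

Let $h_u$ be the pointwise limit of $h_{f+(\varepsilon+\xi)u}$ as $\xi\downarrow0$. Since $|u_a-u_b|\le D(a,b)$, we have $h_u=h_f$ outside $U_\varepsilon$.

Suppose $x\in U_{\varepsilon/\alpha}$ and $s_{\mathcal S}(x)>0$, and put $a=h_f(x)$. Some $b$ satisfies $0<f_a(x)-f_b(x)\le\varepsilon D(a,b)/\alpha$. Thus $h_u(x)\ne a$ with probability at least $\theta$. By Lemma 1,

$$\theta\,\Psi(U_{\varepsilon/\alpha})\le\mathbb E\,\Psi(h_u\ne h_f)=\Psi(\mathbb R^m)-\mathbb E\,\Psi(h_u=h_f)\le2\bar d .$$

Apply Lemma 1(3). ∎

#### Proof of Proposition 2

**Construction.** Put $R=\lfloor C/(2n)\rfloor\ge\eta^{-3}$ and $N=nR\in[C/4,C/2]$. Choose disjoint sets $\mathcal A,\mathcal B$ of $N$ classes each. Make each point of $V$ the site of $R$ classes in $\mathcal A$ and $R$ classes in $\mathcal B$. Any remaining classes get arbitrary sites.

A class in $\mathcal B$ is *near* $a\in\mathcal A$ if their sites are within distance $1$. It is *far* from $a$ if their sites are at distance at least $9\alpha$.

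Set $\varepsilon=1/4$, $\rho=1/2$ and $\Lambda=3+\max D$, and let $Q$ be a large integer. Sample as follows.

1. Draw a scale $M$ uniformly from $\{Q^3,Q^6,\dots,Q^{3Q}\}$.
2. Draw a uniform label $a\in\mathcal A$, and a uniform class $b$ far from $a$.
3. Declare each class $k$ near $a$ *tight*, independently with probability $\eta$. Set $g_k=1$ for tight $k$.
4. Set $g_b=2$ in the source and $g_b=\Lambda$ in the target.
5. Draw all other $g_k$, including $g_a$, independently and uniformly from $[M,2M]$.

Near classes have $D\le2$, and $2<(\varepsilon/\alpha)\cdot9\alpha$. So Lemma 2 applies. We also have $\mathbb P(b\mid a)\le2/N$ and $\|z\|_\infty\le2M$.

Fix any affine head $f'$. If it predicts $a$ at exactly one of the two points, then some $\ell_{ac}$ crosses. We bound the probability of the former event. Below, $o(1)$ refers to $Q\to\infty$ and is uniform in $f'$ and $M$.

**Step 1: Separating the coefficients.** In the coordinates for label $a$, write

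$$\ell_{ac}=\beta_a-\beta_c+\sum_k\mu_kg_k,$$

suppressing the dependence of $\mu$ on $(a,c)$. Call $M$ *clean* if no quantity $M|\mu_k/\mu_{k'}|$ with $\mu_{k'}\ne0$ lies in $[1/Q,Q]$, for any $(a,c)$. Each ratio excludes at most one scale. Hence $M$ is clean with probability at least $1-C^4/Q$. Condition on a clean $M$.

Suppose $\mu_b\ne0$. Call $k\ne b$ a *rival* of $b$ if $M|\mu_k|>Q|\mu_b|$. If $b$ has no rival, call $(a,c)$ *pure for $b$*. A pair is pure for at most one $b$.

A crossing requires $\mu_b\ne0$ and $|\ell_{ac}(z^T)|\le\Lambda|\mu_b|$. If some rival $k$ is not tight, the uniform variable $g_k$ makes this event have probability at most $2\Lambda/Q$.

Order the indices by decreasing $|\mu_k|$. If the $j$-th index has a rival, it has at least $\max\{1,j-1\}$ rivals. They are all tight with probability at most $\eta^{\max\{1,j-1\}}$, and these bounds sum to at most $3\eta$. Summing over $c$, crossings by pairs that are not pure for the drawn $b$ have total probability at most

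$$C\cdot\frac2N\cdot3\eta+o(1)\le24\eta+o(1). \tag{4}$$

**Step 2: Pure crossings.** Put $\tau=C/(MQ)$. We write $O(\tau)$ for a scalar or vector whose $\ell_1$ norm is at most an absolute constant times $\tau$. The inner product of such a vector with any sampled $z$ is $o(1)$.

If $(a,c)$ is pure for $b\in\mathcal B$, cleanliness gives $|\mu_k|<|\mu_b|/(MQ)$ for all $k\ne b$. With the *slope* $\omega=\mu_b$ and the *threshold* $t=(\beta_c-\beta_a)/\omega$, this yields

$$
A_a-A_c=\omega\big(e_a-e_b+O(\tau)\big),\qquad \ell_{ac}=\omega\big(g_b-t+o(1)\big) \tag{5}
$$

at all sampled points with label $a$. A crossing when $b$ is drawn requires $t\in[3/2,\Lambda+1]$. Call $(a,c)$ a *probe for $b$* if it is pure for $b$, the class $b$ is far from $a$, and $t$ lies in this interval.

Call $a$ *live* if, given $M$ and $a$, the head predicts $a$ at one or both points with probability greater than $\eta$. Labels that are not live contribute at most $\eta$ to our event.

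Every probe of a live label has positive slope. Indeed, a probe for $b'$ with negative slope makes $\ell_{ac}<0$ at both points whenever $b\ne b'$, because then $g_{b'}\ge M$. The exception has probability at most $2/N\le\eta$.

For each live $a$ and each $b$ for which $a$ has a probe, select one such probe $(a,c)$. These pairs form a bipartite graph $\Gamma$ with $C$ vertices on each side. Write $|\Gamma|=\gamma C^2$. Pure crossings with a live label have probability at most

$$2|\Gamma|/N^2\le32\gamma. \tag{6}$$

It remains to show that $\gamma^3<4\eta$. Suppose otherwise.

**Step 3: Many probes force a bias shift.** Two applications of Cauchy–Schwarz give at least $\gamma^4C^4$ tuples $(a^*,c^*,a,c)$ for which

$$(a^*,c^*),\quad(a^*,c),\quad(a,c^*),\quad(a,c)$$

all belong to $\Gamma$. At most $2C|\Gamma|$ tuples have $a=a^*$ or $c=c^*$. By symmetry, at least half of the rest have $\beta_a\le\beta_{a^*}$. So we can fix an edge $(a^*,c^*)$ that has at least

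$$\tfrac12(\gamma^3C^2-2C)\ge\eta C^2$$

such completions $(a,c)$. Let $G$ and $H$ be the sets of $a$ and of $c$ occurring in them. Both have size at least $\eta C\ge2\eta N$.

Consider one completion. Let its four edges, in the order above, have slopes $\omega_1,\dots,\omega_4>0$ and be probes for $b_1,\dots,b_4$. By the selection rule, $b_1\ne b_2$ and $b_3\ne b_4$. Computing $A_c-A_{c^*}$ in two ways with (5) gives

$$
\omega_1(e_{a^*}-e_{b_1})-\omega_2(e_{a^*}-e_{b_2})=\omega_3(e_a-e_{b_3})-\omega_4(e_a-e_{b_4})+O(\tau\omega_{\max}).
$$

The coordinates $a^*$ and $a$ show that $\omega_1-\omega_2$ and $\omega_3-\omega_4$ are $O(\tau\omega_{\max})$. Taking negative parts on the coordinates in $\mathcal B$ gives $\omega_1e_{b_1}=\omega_3e_{b_3}+O(\tau\omega_{\max})$. For large $Q$, all four slopes therefore equal $\omega_1(1+O(\tau))$, and $b_3=b_1$.

The quantities $\omega_1$ and $b_1$ depend only on the fixed edge. For $c\in H$, let $b(c)$ be the class probed by $(a^*,c)$. For *every* $a\in G$ and $c\in H$, we obtain

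$$
\begin{aligned}
A_a-A_c&=(A_a-A_{c^*})-(A_{a^*}-A_{c^*})+(A_{a^*}-A_c)\\
&=\omega_1\big(e_a-e_{b(c)}+O(\tau)\big).
\end{aligned}
$$

The threshold of $(a^*,c)$ is at least $3/2$, so

$$\beta_a-\beta_c\le\beta_{a^*}-\beta_c\le-\big(\tfrac32-o(1)\big)\omega_1 .$$

Now suppose the label is $a\in G$ and some $b(c)$ is tight. Then $\ell_{ac}\le\omega_1(1-\frac32+o(1))<0$ at both points, so the head predicts $a$ at neither.

**Step 4: Concentration.** The set $B=\{b(c):c\in H\}$ has $|H|\ge2\eta N$ elements. Hence at least $\eta n$ sites carry at least $\eta R$ classes of $B$ each. The classes of $G$ also occupy at least $\eta n$ sites.

By Definition 2, some $a\in G$ is near at least $\eta R\ge\eta^{-2}$ classes of $B$. None of them is tight with probability at most $e^{-1/\eta}\le\eta$. By Step 3, this $a$ is not live, a contradiction.

Thus $\gamma^3<4\eta$. Adding (4), (6) and the contribution of labels that are not live gives

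$$\bar d\le25\eta+32(4\eta)^{1/3}+o(1)\le80\eta^{1/3}$$

for large $Q$. Lemma 2 completes the proof. ∎

#### Proof of Theorem 3

**Lower bound.** Write $\kappa=\kappa_p(\alpha)\le1$ and set $\eta=C^{-\kappa/(c_0+5)}$. If $\eta\le1/2$, the set from Lemma 4 satisfies $4n\eta^{-3}\le\eta^{-5-c_0/\kappa}\le C$. Proposition 2 then gives the claim with $c_1=1/(3c_0+15)$.

If $\eta>1/2$, the claimed bound is below $1$. The example of Theorem 1 gives $\bar K_p\ge1$, because $\bar d\le1$.

**Upper bound.** By monotonicity, and because $C^{\kappa_p(C)}\le2$, we may assume $\alpha\le C$. If $\alpha<6/\delta_0$, the bound $\bar K_p\le4C$ suffices. Otherwise we combine scales by the standard device of contracting short edges.

Let $X=\{w_1,\dots,w_C\}$. Consider each integer $i$ for which some distance in $X$ lies in $[2^i,2^{i+1})$. Rescale Lemma 3 with $\delta=6/\alpha$. This gives a random 1-Lipschitz $v_i:X\to[0,2^i]$ that separates each such pair by $6\cdot2^i/\alpha$ with probability at least

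$$\theta_0=\Omega\big((\log C)^{-3/2}\big)\,C^{-O(\kappa)} .$$

Let $D_i$ be the shortest-path pseudometric obtained by setting all distances at most $2^i/(C\alpha)$ to zero. Then $D-2^i/\alpha\le D_i\le D$. The function

$$\tilde v_i(x)=\min_y\{v_i(y)+D_i(x,y)\}$$

is 1-Lipschitz for $D_i$ and takes values in $[0,2^i]$. It satisfies $v_i-2^i/\alpha\le\tilde v_i\le v_i$.

Put $k=\lceil\log_2(2C\alpha)\rceil$. Choose a uniform residue $j$ modulo $k$ and a uniform sign, and set

$$u=\pm\tfrac12\sum_{i\equiv j\ ({\rm mod}\ k)}\tilde v_i .$$

Consider the increment of the sum across a pair at distance $D$. Terms with $2^i\ge C\alpha D$ contribute zero. At most one term has $D/2<2^i<C\alpha D$, and it contributes at most $D$. The remaining terms contribute at most $D$ in total. Hence $u$ is 1-Lipschitz.

Now suppose that $D\in[2^i,2^{i+1})$, that $i\equiv j$, and that $v_i$ separates the pair. Larger scales contribute zero, and smaller scales contribute at most $2^{i-k+1}\le2^i/\alpha$. The increment of $u$ therefore has absolute value at least

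$$\tfrac12(6-1-1)\,2^i/\alpha\ge D/\alpha .$$

Proposition 1 applies with $\theta=\theta_0/(2k)$. Since $k=O(\log C)$, we obtain

$$\bar K_p(C,\alpha)\le2/\theta\le c_2(\log C)^3C^{\,c_2\kappa}. \qquad ∎$$
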